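# The Worst-Case Price of a Static Gain for Controlling Linear Discrete-time Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines how much a static state-feedback gain can lose against finite-horizon LQG control. We consider plants with $d$ states, identity state weight and $\|A\|\le\rho$, where $d$ and $\rho>1$ are fixed and the plant may depend on the horizon $T$. Up to factors polynomial in $T$, the worst-case cost ratio is exactly $\rho^{2T(1-1/d)}$. Under isotropic noise, it is polynomial for $d\le2$ and equals $\rho^{2T/3}$ for $d=3$. The lower bounds hold for every distribution over static gains, and hence for every PAC-Bayes posterior over them, whatever the prior, controller space or sample size. For arbitrary noise covariance, $d$ gains used in succession are necessary and sufficient for a polynomial worst-case ratio.

*Keywords:* linear quadratic control, static feedback, lower bounds, piecewise-constant gains, PAC-Bayes control

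## 1. Introduction

A constant gain is the simplest feedback law for a linear system. Over a finite horizon, however, the optimal LQG gain varies with time. For a fixed stabilizable plant the relative loss from using a constant gain vanishes as the horizon grows, because the Riccati recursion converges (Anderson and Moore, 2007). This convergence is not uniform over plants. Necessary conditions and numerical methods for the best constant or piecewise-constant gains go back to Kleinman and Athans (1968) and Kleinman et al. (1968).

Uniformity matters when the plant is unknown and only bounds on its parameters are available. In this setting, Luo et al. (2026a) learn a distribution over static gains by minimizing a PAC-Bayes bound on the finite-horizon cost. On a two-state example they observe a cost close to that of time-varying LQG, and they propose searching for better controller spaces. Luo et al. (2026b) develop such a search and also allow a different gain at every step. Neither paper bounds the loss caused by keeping the gain constant.

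Other work limits different aspects of the problem. Weakly coupled chains of states, which also appear in our examples, can make identification and stabilization exponentially hard in the dimension (Tsiamis and Pappas, 2021; Tsiamis et al., 2022). Static feedback is weaker than dynamic feedback when several plants must be stabilized together (Zeng et al., 2026). Zhang et al. (2022) compare stationary and non-stationary policies in finite Markov decision processes. The obstruction studied here is already present for a single known plant.

To our knowledge, two questions have remained open. The first is how close to LQG a static gain can be guaranteed to come. The second is the exact number of successive gains needed to rule out an exponential loss.

### 1.1 Contributions

All results assume $Q=I$ and $\|A\|\le\rho$, with $\rho>1$ and $d$ fixed, and hold up to factors polynomial in $T$.

- For arbitrary noise covariance and input dimension, the worst-case ratio of the best static cost to the LQG cost is $\rho^{2T(1-1/d)}$ for every $d$ (Theorems 1 and 3). With two states and one input it is already $\rho^T$. As $d$ grows, the rate approaches the trivial bound $\rho^{2T}$ obtained by applying no control.
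- For isotropic noise, the ratio is polynomial when $d\le2$ and is $\rho^{2T/3}$ when $d=3$ (Theorems 2 and 3). For $d\ge4$ our two bounds do not match.
- A schedule of $d$ successive gains always achieves a polynomial ratio. With $L<d$ gains and arbitrary noise covariance, the worst-case ratio is at least $\rho^{T/L}$ (Theorems 1 and 4).

The hard plants are open-loop unstable and depend on $T$. The upper bounds are existence results for a known plant.

### 1.2 Notation

The Euclidean norm is $|\cdot|$, its unit ball is $\mathcal B$, and $\|A\|$ is the spectral norm. Coordinate $i$ of $v$ is $[v]_i$. We write $a\lesssim b$ if $a\le CT^Cb$ for a constant $C$ depending only on $d$ and $\rho$, and $a\asymp b$ if also $b\lesssim a$. A term of norm $\lesssim a$ is written $\tilde O(a)$. For a vector or set $X$ and a set $\mathcal C$, the relation $X\lesssim\mathcal C$ means that $X$ lies in $CT^C\mathcal C$. Sums of sets are Minkowski sums, and ellipsoids are centered at the origin.

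## 2. Problem Formulation

### 2.1 System model and quadratic cost

Consider the system
$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad x(0)=0,\qquad t=0,\dots,T-1,$$
where $x(t)\in\mathbb R^d$ and the $w(t)$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. The matrix $A$ satisfies $\|A\|\le\rho$, while $B$ and the input weight $R\succ0$ are arbitrary. We call $(A,B,R,\Sigma)$ a plant.

Since $x(0)=0$, we shift time and write $N=T-1$, $x_t=x(t+1)$ and $u_t=u(t+1)$. A schedule $\mathbf K=(K_0,\dots,K_{N-1})$ applies $u_t=K_tx_t$ and has cost
$$J(\mathbf K)=\mathbb E\Big[\sum_{t=0}^N|x_t|^2+\sum_{t=0}^{N-1}u_t^\top Ru_t\Big]=\sum_{\tau=0}^N\operatorname{tr}\big(\Sigma V_\tau(\mathbf K)\big).\tag{1}$$
Here $x^\top V_\tau(\mathbf K)x$ is the cost of the noise-free trajectory that starts from $x$ at time $\tau$. This is the cost of Luo et al. (2026a) with $Q=I$. All trajectories in the proofs are noise-free.

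Let $J^\star$ be the LQG cost, and let $x^\top V^\star x$ be the least noise-free cost from $x_0=x$ over all input sequences. LQG minimizes every $V_\tau$ simultaneously, and a shorter horizon costs less. Therefore
$$\operatorname{tr}(\Sigma V^\star)\le J^\star\le T\operatorname{tr}(\Sigma V^\star).\tag{2}$$

### 2.2 Preliminaries on spectral splitting

The following lemma combines standard formulas for matrix functions (Higham, 2008) with the choice of a circle that avoids the spectrum, a device familiar from the power-sum method of Turán (1984). It requires no bound on $\|M\|$.

**Lemma 1 (Spectral splitting).** *Let $M\in\mathbb R^{d\times d}$ and $1\le g_0\le2\rho$. There is $g\in[g_0,(1+1/N)g_0]$, different from the modulus of every eigenvalue, with the following property. If $\Pi$ is the spectral projector for the eigenvalues of modulus greater than $g$, then for every integer $t\ge0$ the matrices*
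$$g^{-t}M^t(I-\Pi)\qquad\text{and}\qquad g^tM^{-t}\Pi$$
*are real polynomials in $M$ of degree less than $d$, with coefficients $\tilde O(1)$. The inverse is taken on $\operatorname{ran}\Pi$.*

*Proof:* Let $\mu_1,\dots,\mu_d$ be the eigenvalues. Choose $g$ at distance at least $1/(3dN)$ from every $|\mu_i|$. Telescoping and the Cayley–Hamilton theorem give
$$(\zeta I-M)^{-1}=\sum_{j=1}^d\frac1{\zeta-\mu_j}\prod_{i<j}\frac{M-\mu_iI}{\zeta-\mu_i}.$$
On $|\zeta|=g$ we have $(1+|\mu_i|)/|\zeta-\mu_i|\lesssim1$, so this polynomial has coefficients $\tilde O(1)$. Integrating it around the circle against $\zeta^t/(2\pi\mathrm i)$ gives $M^t(I-\Pi)$. For $t\ge1$, integrating against $-\zeta^{-t}/(2\pi\mathrm i)$ gives $M^{-t}\Pi$. Finally, $\Pi=I-(I-\Pi)$, and we may take real parts of all coefficients. $\square$

### 2.3 Control objectives

Let $J_L$ be the infimum of (1) over schedules that change value at most $L-1$ times. In particular, $J_1$ is the best static cost. For any distribution $P$ over static gains, the Gibbs expected cost satisfies
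$$\bar C(P)=\mathbb E_{K\sim P}J(K)\ge J_1.\tag{3}$$
We distinguish two classes of plants.

- **Case 1 (Arbitrary noise covariance).** Let $\Delta_L$ be the supremum of $J_L/J^\star$ over all plants with the given $d$, $\rho$ and $T$.
- **Case 2 (Isotropic noise).** Let $\Delta^{\rm iso}$ be the supremum of $J_1/J^\star$ over those with $\Sigma=I$.

There are two objectives.

- **Objective 1 (lower bounds):** To construct plants on which every static gain is far from optimal, in Section 3.
- **Objective 2 (controller construction):** To construct gains that limit this loss on every plant, in Section 4.

The zero gain shows that $1\le J_L/J^\star\le T\rho^{2N}$. We may therefore assume throughout Sections 3 and 4 that $N$ is large in terms of $d$ and $\rho$.

## 3. Two Lower Bounds for Static Controllers

In both constructions an uncontrolled unstable state feeds controlled states that have the same eigenvalue. A constant gain that suppresses those states must oppose this growing input until the end of the horizon.

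Each construction extends to larger $d$ by appending decoupled states with zero dynamics, no input and unit noise. These states remain zero in the response to the original noise. Thus $J_L$ does not decrease, and $J^\star$ increases by at most $dT$.

### 3.1 Lower bound for arbitrary noise covariance

**Theorem 1 (Lower bound for $L$ gains).** *Let $L,n\ge1$ be integers with $d\ge Ln+1$. For every $T\ge2$ there is a plant with $\|A\|\le\rho$, $Ln$ inputs and diagonal $\Sigma\succ0$ such that*
$$J_L\gtrsim\rho^{\frac{2nT}{L(n+1)}}J^\star.$$
*In particular, $\Delta_1\gtrsim\rho^{2T(1-1/d)}$, and $\Delta_L\gtrsim\rho^{T/L}$ for $L<d$.*

*Proof:* Take $d=Ln+1$ and number the coordinates $0,\dots,Ln$. Set
$$\kappa=\rho/N,\quad\lambda=\rho-\kappa,\quad H=\lfloor N/L\rfloor,\quad\beta=\lambda^{H/(n+1)},\quad s=\beta^n,$$
so that $\lambda^H=s\beta$. Define $b_0=1$ and
$$b_{ln+j}=\lambda^{lH}\beta^j,\qquad0\le l<L,\quad1\le j\le n.$$
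Consecutive ratios $b_i/b_{i-1}$ equal $\beta$ or $\beta^2$, and $b_i\le\lambda^N$. Let $S$ be the lower shift, $Se_{i-1}=e_i$, and let $D=\operatorname{diag}(b_i)$. The plant is
$$A=\lambda I+\kappa S,\qquad B=D\begin{bmatrix}0\\I\end{bmatrix},\qquad\Sigma=D^2,\qquad R=\lambda^{2N}I.$$

From $b_ie_i$ with $i\ge1$, one input of norm at most $\rho$ sends the state to zero. From $e_0$, zero input costs at most $T\rho^{2N}\lesssim\lambda^{2N}$. Hence $J^\star\lesssim\lambda^{2N}$ by (2).

Fix a schedule with at most $L-1$ changes and write its cost as $\eta^2s^2\lambda^{2N}$. Since $s^2\asymp\rho^{2nT/(L(n+1))}$, it suffices to prove $\eta\gtrsim1$. We may assume $\eta\le1$.

*Bounds on trajectories.* Call a trajectory admissible if it satisfies $|u_t|\le\eta s$ throughout and $|x_N|\le\eta s\lambda^N$. By (1), every trajectory that starts from $Dv$ with $|v|\le1$, at any time, is admissible. Running the dynamics backwards gives
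$$x_t=A^{t-N}x_N-\sum_{j=t}^{N-1}A^{t-j-1}Bu_j.$$
For $j\le N$, the matrix $A^{-j}$ is lower triangular with norm at most $(\lambda-\kappa)^{-j}\lesssim\lambda^{-j}$. Since the $b_i$ increase, admissible trajectories satisfy
$$|[x_t]_i|\lesssim\eta s(\lambda^t+b_i).\tag{4}$$

*A window with constant gain.* For some $l<L$, the gain is constant on $\tau\le t<\tau+H$, where $\tau=lH$. Put $i_0=ln+1$ and $i_1=(l+1)n$. We now use the coordinates $y=D^{-1}x$, in which the closed-loop matrix on this window is
$$M=\lambda I+\kappa\hat S+\begin{bmatrix}0\\K\end{bmatrix},\qquad\hat Se_{i-1}=\frac{b_{i-1}}{b_i}e_i.\tag{5}$$
Apply Lemma 1 to $M$ with $g_0=\lambda/(1+1/N)$. Since $e_0^\top M=\lambda e_0^\top$, we have $g<\lambda$ and $e_0^\top\Pi=e_0^\top$.

For $0\le j\le d$, write $M^j\Pi=(M^{-(H-d-j)}\Pi)M^{H-d}$. By Lemma 1, this is a combination of $M^{H-d},\dots,M^{H-1}$ with coefficients $\tilde O(\lambda^{-H})$. Suppose that $v$ is the state at time $\tau$ of an admissible trajectory. Using (4) and $b_{i_1}=s\lambda^\tau$, we obtain
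$$|KM^j\Pi v|\lesssim\eta/\beta\quad(0\le j\le d),\qquad|[\Pi v]_i|\lesssim\eta\quad(i\ge i_1).\tag{6}$$
Every unit vector is such a state. Thus, for all $v\in\operatorname{ran}\Pi$,
$$|Kv|\lesssim\eta|v|/\beta,\qquad|[v]_i|\lesssim\eta|v|\quad(i\ge i_1).\tag{7}$$

*A large vector in $\operatorname{ran}\Pi$.* Let $\bar v$ be the state at time $\tau$ of the trajectory that starts from $e_0$ at time $0$. It satisfies (6), and $[\Pi\bar v]_0=\lambda^\tau$. By (5) and (6),
$$v_0:=\beta\kappa^{-i_0}(M-\lambda I)^{i_0}\Pi\bar v=\beta\hat S^{i_0}\Pi\bar v+\tilde O(\eta).$$
Since $b_{i_0}=\beta\lambda^\tau$, it follows that
$$[v_0]_{i_0}=1+\tilde O(\eta),\qquad[v_0]_i=\tilde O(\eta)\quad(i<i_0).\tag{8}$$

*The same vector is small.* Define $v_{j+1}=(\beta/\kappa)(M-\lambda I)v_j$. These vectors lie in $\operatorname{ran}\Pi$, so (5) and (7) give
$$v_{j+1}=\beta\hat Sv_j+\tilde O(\eta|v_j|).$$
We have $\|\beta\hat S\|\le1$, and $\beta\hat Se_{i-1}=e_i$ for $i_0<i\le i_1$. Hence, for $0\le j<n$,
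$$|v_j|\lesssim|v_0|,\qquad[v_j]_{i_1}=[v_0]_{i_1-j}+\tilde O(\eta|v_0|).$$
By (7), $[v_j]_{i_1}=\tilde O(\eta|v_0|)$. Thus coordinates $i_0,\dots,i_1$ of $v_0$ are $\tilde O(\eta|v_0|)$. The higher coordinates are bounded by (7) and the lower ones by (8). Altogether,
$$|v_0|\lesssim\eta(1+|v_0|).$$
Since $[v_0]_{i_0}=1+\tilde O(\eta)$, this forces $\eta\gtrsim1$.

The two special cases follow by taking $(L,n)=(1,d-1)$ and $n=1$, respectively. For $d=1$ the first is trivial. $\square$

The covariance in this example is exponentially ill-conditioned. The next theorem shows that an exponential loss can occur without this feature.

### 3.2 Lower bound for isotropic noise

**Theorem 2 (Lower bound for isotropic noise).** *Let $d\ge3$. For every $T\ge2$ there is a single-input plant with $\|A\|\le\rho$ and $\Sigma=I$ such that*
$$J^\star\asymp\rho^{4T/3},\qquad J_1\gtrsim\rho^{2T}.$$
*In particular, $\Delta^{\rm iso}\gtrsim\rho^{2T/3}$.*

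*Proof:* Take $d=3$ and set $\lambda=\rho^{2/3}$, $\kappa=\rho-\lambda$, $\beta=\rho^{N/3}$ and $R=\beta^4$. Then $\lambda^N=\beta^2$ and $\rho^N=\beta^3$. The state is $(z,p,q)$, with noise-free dynamics
$$z_{t+1}=\rho z_t+u_t,\qquad p_{t+1}=\lambda p_t+\kappa q_t+\beta u_t,\qquad q_{t+1}=\lambda q_t.$$
The two inputs $u_0=-\rho^2z_0/\kappa$ and $u_1=-\lambda u_0$ give $z_2=0$ and have no net effect on $p_2$. Following them with zero input gives $J^\star\lesssim\beta^4$. The state $q$ alone gives $J^\star\ge\beta^4$.

Fix a gain $K$, write $J(K)=\eta^2\beta^6$, and let $M=A+BK$. We must show $\eta\gtrsim1$, so assume $\eta\le1/2$. Trajectories from unit vectors satisfy $|x_t|\le\eta\beta^3$ and $|u_t|\le\eta\beta$.

In particular, the spectral radius of $M$ is at most $2^{-1/N}\rho$, so $|\det(\rho I-M)|\gtrsim1$. Direct calculation gives $\det(\rho I-M)=-\kappa^2Ke_z$. Hence $|Ke_z|\gtrsim1$. Moreover,
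$$\beta e_p=(Ke_z)^{-1}(M-\rho I)e_z-e_z.$$
Define $|v|_\beta=|[v]_z|+|[v]_p|/\beta+|[v]_q|$. The last identity implies that, for all $v$ and $t\le N-2$,
$$|M^tv|\lesssim\eta\beta^3|v|_\beta,\qquad|KM^tv|\lesssim\eta\beta|v|_\beta.$$

Apply Lemma 1 with $g_0=\lambda/(1+1/N)$. For $j\le N-4$, the matrix $M^j\Pi$ is a combination of $M^{N-4},M^{N-3},M^{N-2}$ with coefficients $\tilde O(\lambda^j/\beta^2)$. Thus, for $v\in\operatorname{ran}\Pi$,
$$|M^jv|\lesssim\eta\beta\lambda^j|v|_\beta,\qquad|KM^jv|\lesssim\eta\beta^{-1}\lambda^j|v|_\beta.\tag{9}$$
Use the first bound with $j=0$ for $[v]_p$. For $[v]_z$, use (9) in the identity
$$[v]_z=\rho^{-j}[M^jv]_z-\sum_{r<j}\rho^{-r-1}KM^rv$$
with $j=N-4$. The result is
$$|[v]_z|+|[v]_p|/\beta\lesssim\eta|v|_\beta,\qquad v\in\operatorname{ran}\Pi.\tag{10}$$

Either $\eta\gtrsim1$, or the left side of (10) is at most $|v|_\beta/2$ throughout $\operatorname{ran}\Pi$. In the second case, $|v|_\beta\le2|[v]_q|$ on that subspace. Take $v=\Pi e_q$. Since $e_q^\top M=\lambda e_q^\top$, we have $[v]_q=1$, so $|v|_\beta\le2$. The vector $(M-\lambda I)v$ lies in $\operatorname{ran}\Pi$ and has zero $q$-coordinate, so it vanishes. Its $p$-coordinate gives $\kappa+\beta Kv=0$. By (9), $\kappa\lesssim\eta$, and again $\eta\gtrsim1$. $\square$

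By (3), Theorems 1 and 2 bound the cost of every posterior over static gains, and therefore every valid certificate for such a posterior. Rescaling $\Sigma$, or replacing $(B,R)$ by $(cB,c^2R)$, preserves all cost ratios. The examples can thus be made to satisfy Assumptions 1 of Luo et al. (2026a) with constants independent of $T$.

The examples also survive small perturbations. Since $J(\mathbf K)\ge\sum_t\operatorname{tr}(K_t^\top RK_t\Sigma)$, optimal schedules are locally bounded, and $J_L$ is continuous in $(A,B)$. The ratios therefore persist, up to a constant, on a $T$-dependent neighborhood of each example. This neighborhood contains controllable pairs. The ratios also persist for random $(A,B)$ supported in it, with the nominal LQG gains as the benchmark.

## 4. Constructing Controllers with Bounded Loss

This section addresses Objective 2. Replacing $R$ by $R+B^\top B$ changes every noise-free cost by at most a constant factor, because $Bu_t=x_{t+1}-Ax_t$. After this replacement and a change of input coordinates, we may assume $R=I$ and $\|B\|\le1$. Define
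$$\mathcal R=\Big\{\sum_{j<d}A^jBv_j:\sum_j|v_j|^2\le1\Big\},\qquad\mathcal F_\tau=\Big\{x:\sum_{t=0}^{N-\tau}|A^tx|^2\le1\Big\},$$
and $\mathcal V=\{x:x^\top V^\star x\le1\}$. These ellipsoids contain the states that are cheap to reach, cheap to leave uncontrolled, and cheap under optimal control, respectively. The definitions and Cayley–Hamilton give
$$\mathcal R+\mathcal F_\tau\lesssim\mathcal B,\quad A\mathcal R\lesssim\mathcal R,\quad A\mathcal F_\tau\subseteq\rho\mathcal F_\tau,\quad\mathcal F_\tau\cup A\mathcal F_\tau\subseteq\mathcal F_{\tau+1}.$$
From now on Lemma 1 is applied to $A$. Every symmetric convex set $\mathcal C$ with $A\mathcal C\lesssim\mathcal C$ then satisfies
$$A^t(I-\Pi)\mathcal C\lesssim g^t\mathcal C,\qquad A^{-t}\Pi\mathcal C\lesssim g^{-t}\mathcal C.\tag{11}$$
Let $\Pi_1$ be the projector obtained with $g_0=1$, for which $g^N\le e$.

**Lemma 2 (States of small optimal cost).** $\mathcal V\lesssim\mathcal R+\mathcal F_0$.

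*Proof:* The optimal trajectory from $x_0\in\mathcal V$ has $|x_t|\le1$ and $|u_t|\le1$. It satisfies
$$x_0=(I-\Pi_1)x_0+A^{-N}\Pi_1x_N-\sum_{t<N}A^{-t-1}\Pi_1Bu_t.$$
By (11) with $\mathcal C=\mathcal B$, the first two terms are $\lesssim\mathcal F_0$. By (11) with $\mathcal C=\mathcal R$, the sum is $\lesssim\mathcal R$. $\square$

Let $\mathcal G$ be a nondegenerate ellipsoid with $A\mathcal G\subseteq\rho\mathcal G$. Choose coordinates in which $\mathcal G$ is the unit ball and $\mathcal R$ has semi-axes $b_1\ge\dots\ge b_d\ge0$ along the coordinate axes. We call the $b_i$ the *levels* relative to $\mathcal G$. In these coordinates, let $E$ project onto the axes with $b_i>1$, and define
$$\|x\|_*^2=\sum_i[x]_i^2/\max(1,b_i)^2.$$
The notation $|x|$ still refers to the original coordinates. The unit ball $\mathcal U$ of $\|\cdot\|_*$ contains $\mathcal R$ and $\mathcal G$, and
$$E\mathcal U=E\mathcal R\subseteq\mathcal R,\qquad(I-E)\mathcal U\subseteq\mathcal G,\qquad(I-E)\mathcal R\subseteq\mathcal R\cap\mathcal G.\tag{12}$$
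In particular, $\mathcal U\subseteq\mathcal R+\mathcal G$ and $A\mathcal U\lesssim\mathcal U$.

**Lemma 3 (A gain from a gap between levels).** *There is $\beta_0\lesssim1$ such that, if $\beta\ge\beta_0$ and no level lies in $(1,\beta)$, then some static gain satisfies, on every trajectory and for $t\le N$,*
$$|u_t|+\|Ex_t\|_*\lesssim\|x_0\|_*+\beta^{-1}\max_{j\le t}\|x_j\|_*.\tag{13}$$
*If all levels exceed $1$, the conclusion holds without the gap assumption and without the last term.*

*Proof:* If $E=0$, take the zero gain. Otherwise the gap gives $E\mathcal G\subseteq\beta^{-1}\mathcal U$, and therefore
$$\|EA(I-E)\|_*\le\rho/\beta.\tag{14}$$
Put $A_1=EAE$ and $B_1=EB$. Then $EA^jB-A_1^jB_1$ has norm $\lesssim1/\beta$ for $j<d$, with states measured in $\|\cdot\|_*$.

By (12), the matrix $E[B,\dots,A^{d-1}B]$ maps the unit ball onto $E\mathcal U$. For large enough $\beta_0\lesssim1$, the matrix $[B_1,\dots,A_1^{d-1}B_1]$ therefore has a right inverse on $\operatorname{ran}E$ of norm at most $2$. So the system $(A_1,B_1)$ can steer every unit state to zero in $d$ steps at cost $\lesssim1$.

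Its infinite-horizon LQR gain $K_1$, for the stage cost $\|x\|_*^2+|u|^2$, does at least as well. Hence $K_1$ and all powers of $A_1+B_1K_1$ have norm $\lesssim1$. For $K=K_1E$,
$$Ex_{t+1}=(A_1+B_1K_1)Ex_t+EA(I-E)x_t,$$
and (14) gives (13). If $E=I$, all perturbation terms vanish. $\square$

Below, $\Gamma\ge\beta_0$ denotes a sufficiently large polynomial in $T$. In each proof it is chosen to dominate implied constants that do not depend on it.

### 4.1 One gain: upper bounds for both noise models

**Lemma 4 (Cost of one gain).** *Let $g$ and $\Pi$ be given by Lemma 1, and let $1\le m\le d$ be an integer. Suppose that $\operatorname{ran}\Pi\subseteq\operatorname{span}\mathcal R$ and $\operatorname{rank}\Pi\ge d-m$. Then some static gain $K$ satisfies*
$$x^\top V_0(K)x\lesssim g^{2N(1-1/m)}\qquad\text{for all }x\in\mathcal R+(I-\Pi)\mathcal F_0.$$

*Proof:* Let $\beta=\max(g^{N/m},\Gamma)$, and let $\|\cdot\|_{\mathcal F}$ be the norm with unit ball $\mathcal F_0$. Define
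$$\mathcal G_1=\{x:\theta^{-2}\|\Pi x\|_{\mathcal F}^2+\|(I-\Pi)x\|_{\mathcal F}^2\le1\},$$
where $\theta>0$ is so small that $\Pi\mathcal G_1\subseteq\beta^{-m}\mathcal R$. Then $A\mathcal G_1\subseteq\rho\mathcal G_1$ and $(I-\Pi)\mathcal F_0\lesssim\mathcal G_1$. Relative to $\mathcal G_1$, at least $d-m$ levels are at least $\beta^m$.

*Choice of the gap.* If all levels exceed $1$, then $\mathcal U=\mathcal R\lesssim\mathcal B$, and Lemma 3 gives cost $\lesssim1$. Otherwise at most $m-1$ levels lie in $(1,\beta^m)$. Some interval $(a,a\beta)$ with $a\in\{1,\beta,\dots,\beta^{m-1}\}$ then contains none.

Apply Lemma 3 with $\mathcal G=a\mathcal G_1$, and consider a trajectory with $\|x_0\|_*\lesssim1$. Since $\Pi\mathcal G\subseteq\beta^{-1}\mathcal R$, (11) and (12) give
$$\Pi x_t\lesssim\big(\|Ex_t\|_*+\beta^{-1}\|x_t\|_*\big)\mathcal R.\tag{15}$$

*Growth of the input.* Let $Y=\max_{t\le N}g^{-t}\|x_t\|_*$. By (13) and (15), both $|u_t|$ and $\|\Pi x_t\|_*$ are $\lesssim1+g^tY/\beta$. Also,
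$$(I-\Pi)x_t=A^t(I-\Pi)x_0+\sum_{j<t}A^{t-1-j}(I-\Pi)Bu_j.$$
By (11) with $\mathcal C=\mathcal U$, this has $*$-norm $\lesssim g^t(1+Y/\beta)$. Hence $Y\lesssim1+Y/\beta$, and the choice of $\Gamma$ gives $Y\lesssim1$. With $r_t=1+g^t/\beta$, we obtain
$$|u_t|\lesssim r_t,\qquad Ex_t\lesssim r_t\mathcal R,\qquad\Pi x_t\lesssim r_t\mathcal R.\tag{16}$$

*Growth of the state.* The remaining component $\xi_t=(I-E)x_t$ satisfies $\xi_0\lesssim\mathcal G$ and
$$\xi_{t+1}=A\xi_t-EA\xi_t+(I-E)(AEx_t+Bu_t).$$
By (12) and (14), the second term has Euclidean norm $\lesssim g^t/\beta$. By (12) and (16), the third is $\lesssim r_t(\mathcal R\cap\mathcal G)$. We can therefore write
$$\xi_{t+1}=A\xi_t+f_t+f'_t,\qquad f_t\lesssim\mathcal G,\qquad|f'_t|\lesssim g^t/\beta.$$
For $j\le N$ and $f\in\mathcal G$, the definition of $\mathcal G$ gives $|A^j(I-\Pi)f|\le a$. Also, $\|A^j(I-\Pi)\|\lesssim g^j$. Summing the recursion yields $|(I-\Pi)\xi_t|\lesssim a+g^N/\beta$.

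Finally, $x_t=\Pi x_t+(I-\Pi)Ex_t+(I-\Pi)\xi_t$. Together with (16), this gives
$$|x_t|+|u_t|\lesssim a+g^N/\beta\lesssim g^{N(1-1/m)}.\qquad\square$$

**Theorem 3 (Upper bounds for one gain).** *Consider a plant with $\|A\|\le\rho$.*

*(a) For every $\Sigma\succ0$, we have $J_1\lesssim\rho^{2T(1-1/d)}J^\star$.*

*(b) If $\Sigma=I$ and $d\ge2$, then*
$$J_1\lesssim(J^\star)^{2-\frac1{d-1}}\qquad\text{and}\qquad J_1\lesssim\rho^{\frac{2d-4}{2d-3}T}J^\star.$$

*Proof:* For (a), take $g_0=\rho$. Then $\Pi=0$ and $g^N\le e\rho^N$. Lemma 2 and Lemma 4 with $m=d$ give, in the semidefinite order,
$$V_\tau(K)\preceq V_0(K)\lesssim\rho^{2N(1-1/d)}V^\star.$$
The claim follows from (1) and (2).

For (b), put $\nu=\|V^\star\|$, so that $1\le\nu\le\min(J^\star,T\rho^{2N})$. Take $g_0^N=\Gamma\sqrt\nu$, which gives $g_0\le2\rho$ for large $N$. If $\Pi=0$, then $\|A^t\|\lesssim\sqrt\nu$ for $t\le N$, and the zero gain has cost $\lesssim J^\star$.

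Suppose that $\Pi\ne0$, and let $\mathcal D=\nu^{-1/2}\mathcal B\cap\operatorname{ran}\Pi$. Since $\mathcal D\subseteq\mathcal V$, Lemma 2 and (11) give $\mathcal D\lesssim\mathcal R+\Pi\mathcal F_0$. For $x\in\mathcal F_0$,
$$|\Pi x|=|A^{-N}\Pi A^Nx|\lesssim g^{-N},$$
so $\Pi\mathcal F_0\lesssim\Gamma^{-1}\mathcal D$. For large enough $\Gamma$, we obtain $\mathcal D\subseteq c\mathcal R+\frac12\mathcal D$ with $c\lesssim1$. Comparing support functions gives $\mathcal D\subseteq2c\mathcal R$.

Consequently $\operatorname{ran}\Pi\subseteq\operatorname{span}\mathcal R$ and $\mathcal V\lesssim\mathcal R+(I-\Pi)\mathcal F_0$. Lemma 4 with $m=d-1$ now gives
$$J_1/J^\star\lesssim\nu^\alpha\le(J^\star)^\alpha,\qquad\alpha=\frac{d-2}{d-1}.$$
This is the first claim. The zero gain also gives $J_1/J^\star\lesssim\rho^{2N}/J^\star$. The smaller of these two bounds is at most $\rho^{2N\alpha/(1+\alpha)}$, which is the second claim. $\square$

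Theorems 1–3 together give
$$\Delta_1\asymp\rho^{2T(1-1/d)}\quad(d\ge1),\qquad\Delta^{\rm iso}\asymp\begin{cases}1,&d\le2,\\\rho^{2T/3},&d=3.\end{cases}$$
Replacing $\Sigma=I$ by another covariance changes $J_1/J^\star$ by at most its condition number. The LQG comparison of Luo et al. (2026a) uses two states and noise standard deviations between $0.4$ and $0.5$. With independent noise coordinates, it lies in the class where an exponential loss is impossible. One more state is enough to permit such a loss.

### 4.2 Several gains: removing the exponential loss

**Theorem 4 (Upper bound for $d$ gains).** *Every plant with $\|A\|\le\rho$ satisfies $J_d\lesssim J^\star$.*

*Proof:* Let $b_i(t)$ be the levels relative to $\mathcal F_t$. They are nonincreasing in $t$. If $b_d(0)>1$, Lemmas 2 and 3 with $\mathcal G=\mathcal F_0$ show that one gain suffices.

Otherwise put $a_k=\Gamma^{d-1-k}$. Let $k(t)$ be the least $k\in\{0,\dots,d-1\}$ with $b_{k+1}(t)\le a_k$. This function is nonincreasing, so it divides $\{0,\dots,N-1\}$ into at most $d$ intervals of constancy.

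On an interval $[\tau_1,\tau_2]$ with $k(t)=k$, take $\mathcal G=a_k\mathcal F_{\tau_2}$. By the minimality of $k$, exactly $k$ levels relative to $\mathcal G$ exceed $1$, and these all exceed $\Gamma$. On this interval, use the gain of Lemma 3 with $\beta=\Gamma$.

Consider a trajectory with $x_\tau\in\mathcal R+a_k\mathcal F_\tau$ for some $\tau\in[\tau_1,\tau_2]$, and set
$$U=1+\max_{\tau\le t\le\tau_2}\big(|u_t|+\|Ex_t\|_*\big).$$
Fix $t=\tau+j\le\tau_2$ and let $Z=A^j\Pi_1+I-\Pi_1$. For $0\le i\le j$,
$$A^i=Z\big(A^{i-j}\Pi_1+A^i(I-\Pi_1)\big).$$
By (11), $A^i\mathcal R\lesssim Z\mathcal R$ and $Z\mathcal F_\tau\lesssim\mathcal F_t$. Since $b_{k+1}(\tau)\le a_k$, there is a $k$-dimensional subspace $W_0$ with $\mathcal R\subseteq W_0+a_k\mathcal F_\tau$. With $W=ZW_0$, it follows that
$$A^i\mathcal R\lesssim W+\mathcal G,\qquad0\le i\le j.\tag{17}$$

Measure distances in the inner product whose unit ball is $\mathcal G$. By (17) and $A^ja_k\mathcal F_\tau\subseteq\mathcal G$, both $x_t$ and $Ex_t$ have distance $\lesssim U$ from $W$. The same then holds for $\xi=(I-E)x_t$.

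Each of the first $k$ unit axis vectors lies in $\Gamma^{-1}\mathcal R$, and so has distance $\lesssim1/\Gamma$ from $W$. If $\xi\ne0$, these vectors and $\xi/\|\xi\|_*$ are $k+1$ orthonormal vectors. Since $\dim W\le k$, their squared distances from $W$ sum to at least $1$. For large enough $\Gamma$, the distance of $\xi$ from $W$ is therefore at least $\|\xi\|_*/2$.

Thus $\|x_t\|_*\lesssim U$. By (13), $U\lesssim1+U/\Gamma$, and hence $U\lesssim1$. Since $a_k\lesssim1$, the trajectory has cost $\lesssim1$ on this interval and leaves it with $x_{\tau_2+1}\lesssim\mathcal R+\mathcal F_{\tau_2+1}$.

Repeat the argument over at most $d$ intervals. By Lemma 2, a trajectory that starts in $\mathcal V$ at any time has total cost $\lesssim1$. Hence $V_\tau(\mathbf K)\lesssim V^\star$ for every $\tau$, and (1) and (2) finish the proof. $\square$

By Theorems 1 and 4, $\Delta_L$ is polynomially bounded in $T$ if and only if $L\ge d$.

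## 5. Examples

The following calculations exhibit the gap with explicit constants and do not use the preceding theorems.

**Example 1** (Two states and one gain). Let $N\ge6$ be even, and take
$$A=\begin{bmatrix}2&0\\1&2\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad\Sigma=\operatorname{diag}(1,2^N),\quad R=2^N.$$
For $K=[k_1\ k_2]$, put $\mu=2+k_2$. If $|\mu|\ge2(1-1/N)$, the first noise sample in the second state costs at least $2^N\mu^{2N}\ge8^N/16$.

Otherwise $|k_2|\ge2/N$ and $\mu^2\le4$. The trajectory from $(1,0)^\top$ satisfies $u_{t+1}-\mu u_t=k_22^t$, so $u_{N-1}^2+u_{N-2}^2\ge k_2^24^{N-2}/5$. In both cases,
$$J(K)\ge\frac{8^N}{20N^2}.$$

**Example 2** (The same plant with two gains). Use $K_t=[-1\ \ {-2}]$ for $t<N/2$ and $K_t=0$ afterwards. The expected input cost is at most $\frac{13}6N4^N$. The state costs caused by the first and second noise coordinates are at most $\frac{16}9(1+N^2/4)4^N$ and $2\cdot4^N$, respectively. Their sum with the input cost is at most $N^24^N$. Hence every distribution $P$ over static gains satisfies
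$$\frac{\bar C(P)}{J^\star}\ge\frac{J_1}{J_2}\ge\frac{2^N}{20N^4}.$$
At $T=41$ this exceeds $2\times10^4$.

## 6. Conclusion and Future Work

For $Q=I$, $\|A\|\le\rho$ and fixed dimension, the worst-case price of a static gain is $\rho^{2T(1-1/d)}$ up to polynomial factors. No learning method over static gains can therefore guarantee near-LQG performance from parameter bounds alone. Allowing $d-1$ changes of gain removes the exponential loss.

Three questions remain open. For isotropic noise and $d\ge4$, the worst-case ratio is only located between $\rho^{2T/3}$ and $\rho^{(2d-4)T/(2d-3)}$. The sharp static example uses $d-1$ inputs, so the exponent may be smaller with fewer inputs. Finally, the degrees of the polynomial factors have not been optimized.
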